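\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\str}[1]{\mathfrak{#1}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\tall}{\mathit{tall}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\floc}{\varphi_{\mathrm{loc}}}
\newcommand{\fglob}{\varphi_{\mathrm{glob}}}

\title{Undecidability without Interaction:\\
Multimodal Logics over Horn Frame Conditions with Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multimodal logics over frames defined by universal sentences with
equality in which no conjunct mentions two different relations. We give a Horn
sentence of this kind, with two relations, for which local and global
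satisfiability are undecidable, over arbitrary and over finite frames. If all
relations are transitive, the two finite problems can still be undecidable for
a Horn sentence, but the two unrestricted problems are always decidable. If all
relations are transitive and equality is not used, all four problems are
decidable.
\end{abstract}

\section{Introduction}

A multimodal logic has operators $\Diamond_1,\Diamond_2,\dots$, each interpreted
by its own accessibility relation $R_1,R_2,\dots$. The logic is \emph{elementary}
if its admissible frames are the models of a first-order sentence. Universal Horn
sentences cover many of the usual requirements. Some of them, such as
transitivity, do not need equality. Others, such as determinism and antisymmetry,
do.

For one relation, Horn sentences are well understood. Local and global
satisfiability are decidable over every universal Horn class, even if equality is
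allowed~\cite{MO12}; for finite frames see~\cite{MOK15}. Decidability also holds
over universally defined classes of transitive frames~\cite{MO13}. For two
relations, Michaliszyn, Otop and Kiero\'nski~\cite{MOK15} found Horn sentences
that lead to undecidability. Michaliszyn~\cite{M18} showed that this can happen
even if one or both relations are transitive.

These constructions rely on clauses that mention both relations. Call a sentence
\emph{separated} if each of its conjuncts mentions at most one relation.
Decidability for separated Horn sentences was conjectured in~\cite{MOK15} (see
the recent account in~\cite{M26}), and it is the question with which~\cite{M18}
ends. A positive answer is natural to expect, since decidability is preserved by
fusions of modal logics~\cite{KW91,FS96}. The transfer theorems, however, apply
to classes closed under disjoint unions, and they do not address satisfiability
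in the finite members of a class.

\smallskip
{\bf Main results.}
We settle the question for sentences with equality, where the answer is negative.
We also determine which cases of the theorem of~\cite{M18} remain true for such
sentences. In the table, ``undecidable'' means undecidable for some fixed
separated Horn sentence with two relations. ``Decidable'' means decidable for
every separated universal sentence, Horn or not, with any number of relations.

\begin{center}
\begin{tabular}{llcc}
\hline
equality & required to be transitive & local, global & finite local, finite global\\
\hline
allowed & all relations but one & undecidable & undecidable\\
allowed & all relations & decidable & undecidable\\
not allowed & all relations & decidable & decidable\\
\hline
\end{tabular}
\end{center}

The sentences of~\cite{M18} are equality-free, while both of our examples use
equality. They therefore do not refute the equality-free reading of the
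conjecture. The last row proves that reading when all relations are transitive.
We do not treat its remaining case.

Two related phenomena are known. Kontchakov, Shkatov and Wolter~\cite{KSW26} show
that fusions of one-variable \emph{first-order} modal logics with equality and
non-rigid constants do not preserve decidability. There the input formulas can
count, whereas ours are propositional and equality occurs only in the fixed frame
condition. Michaliszyn, Otop and Witkowski~\cite{MOW12} give a non-Horn unimodal
sentence with decidable global and undecidable finite global satisfiability. We
obtain this behaviour by fusing two transitive Horn classes, each closed under
disjoint unions and each with finite global satisfiability in NP.

\section{Preliminaries}

A \emph{frame} is a nonempty set of worlds with finitely many binary relations
$R_1,R_2,\dots$. A \emph{structure} is a frame whose worlds are labelled by sets
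of propositional variables. Modal formulas are built from variables with $\neg$,
$\wedge$ and the $\Diamond_i$; the other connectives and the $\square_i$ are
abbreviations. The formula $\Diamond_i\psi$ holds at a world if $\psi$ holds at
one of its $R_i$-successors. We write $\Diamond_i^h$ and $\square_i^h$ for
$h$-fold iterations.

Fix a first-order sentence $\Phi$. The problem $\Phi$-SAT asks whether a given
modal formula holds at some world of some structure whose frame satisfies $\Phi$.
The problem $\Phi$-GSAT asks whether it holds at all worlds of some such
structure. The problems $\Phi$-FINSAT and $\Phi$-GFINSAT ask the same about
finite structures.

A \emph{Horn clause} is the universal closure of an implication whose premise is
a conjunction of atoms and whose conclusion is an atom or $\bot$. Atoms have the
form $xR_iy$ or $x=y$. We omit the universal quantifiers. We allow existential
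quantifiers in premises, since they can be moved to the universal prefix. In
particular, $xR_i^hy$ says that there is an $R_i$-path with exactly $h$ edges
from $x$ to $y$. Paths may repeat worlds.

A \emph{domino system} is a triple $\DD=(D,D_H,D_V)$, where $D$ is finite and
$D_H,D_V\subseteq D^2$. A \emph{tiling} of $\NN^2$, or of a torus $\ZZ_k^2$, is a
map $t$ from that set to $D$ such that $(t(i,j),t(i+1,j))\in D_H$ and
$(t(i,j),t(i,j+1))\in D_V$ for all $i,j$. For $d\in D$ we write $[d]$ for
$p_d\wedge\bigwedge_{d'\neq d}\neg p_{d'}$, where the $p_d$ are propositional
variables.

\begin{lemma}[Gurevich and Koryakov~\cite{GK72}; see also~\cite{BGG97}]\label{l:gk}
No decidable set of domino systems contains all systems that tile some torus and
only systems that tile $\NN^2$.
\end{lemma}

We extract tilings from structures in the following standard way.

\begin{lemma}\label{l:grid}
Let $H,V$ be binary relations on a nonempty set $G$, every element of which has
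an $H$-successor and a $V$-successor. Suppose that $xHy$, $yVz$ and $xVu$ imply
$uHz$. If some map $G\to D$ sends $H$ into $D_H$ and $V$ into $D_V$, then $\DD$
tiles $\NN^2$.
\end{lemma}
\begin{proof}
Choose an infinite $H$-path $w_{0,0},w_{1,0},\dots$ and, for each $i$, an
infinite $V$-path $w_{i,0},w_{i,1},\dots$. By induction on $j$ we have
$w_{i,j}Hw_{i+1,j}$ for all $i$. Give $(i,j)$ the tile of $w_{i,j}$.
\end{proof}

\section{Decidability of separated multimodal logics}

Adapting the notation of~\cite{M18}, let $SUFO^=(n;m)$ be the set of sentences
$\Phi_1\wedge\dots\wedge\Phi_{n+m}$ such that each $\Phi_i$ is a universal
sentence over $\{R_i,=\}$ and the relations $R_{n+1},\dots,R_{n+m}$ are
transitive in every model. Let $SUHF^=(n;m)$ consist of those sentences in which
each $\Phi_i$ is a conjunction of Horn clauses.

\begin{theorem}\label{t:main}
Let $n+m\geq2$.
\begin{enumerate}
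\item[(a)] If $n\geq1$, there is $\Phi\in SUHF^=(n;m)$ such that $\Phi$-SAT,
$\Phi$-GSAT, $\Phi$-FINSAT and $\Phi$-GFINSAT are undecidable.
\item[(b)] If $n=0$, there is $\Phi\in SUHF^=(0;m)$ such that $\Phi$-FINSAT and
$\Phi$-GFINSAT are undecidable.
\item[(c)] If $n=0$, then $\Phi$-SAT and $\Phi$-GSAT are decidable for every
$\Phi\in SUFO^=(0;m)$. If moreover $\Phi$ is equality-free, then $\Phi$-FINSAT
and $\Phi$-GFINSAT are decidable too.
\end{enumerate}
\end{theorem}

For (a) it suffices to give an example with two relations in which $R_2$ is
transitive. For (b) it suffices to give one in which both are transitive. Further
relations can be declared transitive and left empty in the structures that we
build. In both examples we write $R$ for $R_1$ and $S$ for $R_2$.

\subsection{Proof of (a): undecidability with one non-transitive relation}

The only task of $S$ is to name a single world. A modal formula can then force
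many $R$-edges to end in that world, and clauses about $R$ can detect this
without mentioning $S$. Let $\Phi$ be the conjunction of the following clauses.
\begin{enumerate}
\item[(A1)] $xR^2y\wedge yR^3z\wedge xR^3u\wedge uRp\wedge pRz'\wedge
 xRw\wedge yRw\wedge zRw\wedge uRw\wedge z'Rw\Rightarrow pRz$
\item[(A2)] $sRa\wedge aRw\wedge sRw\wedge vRu\wedge uRw\Rightarrow sRu$
\item[(A3)] $xSy\wedge x'Sy'\Rightarrow x=x'$
\end{enumerate}
Clause (A3) makes $S$ transitive, because $xSy$ and $ySz$ give $x=y$. Clause (A1)
closes the squares of a grid. Clause (A2) creates a spy point, a device from
hybrid logic~\cite{BS95}.

Given $\DD$, put $\mu=\Diamond_1\Diamond_2\top$ and
\begin{align*}
\psi={}&\Diamond_1^2\mu\wedge\Diamond_1^3\mu\wedge
 \bigvee_{d\in D}\Big([d]\wedge
 \square_1^2\big(\mu\Rightarrow\!\!\bigvee_{(d,d')\in D_H}\!\![d']\big)\wedge
 \square_1^3\big(\mu\Rightarrow\!\!\bigvee_{(d,d')\in D_V}\!\![d']\big)\Big),\\
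\fglob={}&(\mu\Rightarrow\psi)\wedge
 (\mu\vee\Diamond_1\mu\vee\Diamond_1^2\mu\vee\Diamond_2\mu),\\
\floc={}&\mu\wedge\Diamond_1\mu\wedge\square_1(\mu\Rightarrow\psi).
\end{align*}

\paragraph{From a structure to a tiling.}
Consider a structure over $\Phi$ in which $\fglob$ holds everywhere, or $\floc$
holds at a world $r$. In both cases some world satisfies $\mu$. By (A3), exactly
one world $o$ has an $S$-successor, and $\mu$ holds precisely at the
$R$-predecessors of $o$.

Let $G$ be the set of worlds that satisfy $\mu$ and have an $R$-predecessor. It
is nonempty, by the conjunct $\Diamond_1^2\mu$ of $\psi$ in the global case and
by $\Diamond_1\mu$ in the local case. Every world of $G$ satisfies $\psi$. This
is immediate in the global case. In the local case we have $rRa$, $aRo$ and $rRo$
for some $a$, so (A2) gives $rRu$ for every $u\in G$.

Let $H$ and $V$ be the restrictions of $R^2$ and $R^3$ to $G$. By $\psi$, every
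world of $G$ has an $H$-successor, a $V$-successor and exactly one tile, and the
tiles respect $D_H$ and $D_V$. Suppose that $xHy$, $yVz$ and $xVu$. Choose $p$
and $z'\in G$ with $uRp$ and $pRz'$. Clause (A1) with $w=o$ gives $pRz$, hence
$uHz$. By Lemma~\ref{l:grid}, $\DD$ tiles $\NN^2$.

\paragraph{From a torus to a finite structure.}
Let $t$ tile $\ZZ_k^2$. Replacing $k$ by a multiple, we may assume $k\geq4$. The
\emph{main} worlds are the pairs $(i,j)\in\ZZ_k^2$, labelled by $p_{t(i,j)}$.
Join $(i,j)$ to $(i+1,j)$ by an $R$-path of length $2$ and to $(i,j+1)$ by an
$R$-path of length $3$, using fresh inner worlds. Let $T$ be the set of main and
inner worlds. Add two more worlds $o$ and $r$. Put $rRo$ and $oS(0,0)$, and put
$rRx$ and $xRo$ for every main world $x$.

A world with both an $R$-predecessor and an $R$-successor lies in $T$. No two
main worlds are joined by an $R$-edge. The only $R$-paths of length $2$ or $3$
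between main worlds are the ones just introduced. The map $(i,j)\mapsto2i+3j$
extends to a \emph{level} map $T\to\ZZ_k$ that increases by $1$ along every
$R$-edge inside $T$.

Suppose that the premise of (A1) holds. The path from $y$ to $z$ lies in $T$, so
their levels differ by $3$, which is nonzero in $\ZZ_k$. Hence they have no
common successor in $T$, and $w=o$. It follows that $y,z,u,z'$ are main. So is
$x$, since $r$ has no path of length $2$ to a main world. Thus $z=x+(1,1)=z'$,
and $pRz$ holds.

Suppose that the premise of (A2) holds. Then $a\in T$ and $w\neq r$. Assume
$w\in T$. Then $s\in T$ contradicts the levels, and $s=r$ makes $a$ and $w$
adjacent main worlds. Hence $w=o$, and $a$ and $u$ are main. Since $sRo$ and
$sRa$, we have $s=r$, and $sRu$ holds. Clause (A3) is obvious.

The formula $\mu$ holds exactly at $r$ and at the main worlds, and all main
worlds satisfy $\psi$. So $\floc$ holds at $r$. Deleting $r$ preserves the
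universal sentence $\Phi$ and gives a structure in which $\fglob$ holds
everywhere.

A decision procedure for any of the four problems would now contradict
Lemma~\ref{l:gk}. This proves (a).\qed

\medskip
The operator $\Diamond_2$ occurs in $\floc$ only in the subformula
$\Diamond_2\top$. We can replace this subformula by a \emph{nominal}, that is, a
variable required to hold at exactly one world. The same proof then gives the
following.

\begin{corollary}
Over the equality-free Horn class defined by (A1) and (A2), local satisfiability
and finite local satisfiability of unimodal logic with one nominal are
undecidable.
\end{corollary}

\subsection{Proof of (b): finite frames with two transitive relations}

Now the relations communicate through cardinalities. The relation $R$ provides
injections from some sets of worlds to others, and $S$ provides injections back.
In a finite structure all of them are bijections, so $R$-edges can be followed
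backwards. This yields two permutations, and a clause about $R$ makes them
commute.

The clauses have to tell five kinds of worlds apart by positive conditions. As
in~\cite{M18}, we use the lengths of outgoing paths. Two lengths per world make
the conditions incomparable. Put
\begin{align*}
\tall(x)&=\exists y.\,xR^9y,\\
C_{h,g}(x)&=(\exists y.\,xR^hy)\wedge
 \exists u,v.\,(xR^gu\wedge vRu\wedge\tall(v)),
\end{align*}
and let $A_i=C_{8-i,4+i}$ for $i=0,1,2$ and $B_j=C_{3-j,1+j}$ for $j=0,1$.
Let $\Phi^-$ be the conjunction of the following conditions.
\begin{enumerate}
\item[(B1)] $R$ is transitive
\item[(B2)] $\tall(x)\wedge\tall(x')\wedge xRy\wedge x'Ry\Rightarrow x=x'$
\item[(B3)] $A_i(x)\wedge A_i(x')\wedge xRy\wedge x'Ry\wedge yRz\Rightarrow x=x'$,
 \quad for $i=0,1,2$
\item[(B4)] $\displaystyle\bigwedge_{l=0}^{6}A_{l\bmod3}(x_l)\wedge
 \bigwedge_{l=1}^{6}\big(x_{l-1}Ry_l\wedge x_lRy_l\wedge B_{l\bmod2}(y_l)\big)
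 \Rightarrow x_0=x_6$
\item[(B5)] $S$ is transitive and antisymmetric
\item[(B6)] $xS^2u\wedge xSz\wedge ySz\Rightarrow xSy$
\end{enumerate}
The sentence $\Phi^-$ suffices for the global problem. To cover the local problem
as well, let $\Phi$ be its conjunction with
\begin{enumerate}
\item[(B7)] $\tall(x)\wedge\tall(x')\Rightarrow x=x'$.
\end{enumerate}
Both sentences belong to $SUHF^=(0;2)$.

Given $\DD$, let $D_0$ be the identity relation on $D$, let $D_1=D_H$ and let
$D_2=D_V$. We use new variables $q_{j,d}$ for $j\in\{0,1\}$ and $d\in D$. Put
\[
\sigma=\Diamond_1^9\top,\qquad
\tau=\Diamond_2^2\top,\qquad
\lambda=\tau\wedge\Diamond_2\sigma,\qquad
\kappa_{h,g}=\Diamond_1^h\top\wedge\Diamond_1^g\lambda,\qquad
\theta=\Diamond_2\bigvee_{d\in D}q_{0,d},
\]
and
\begin{align*}
\xi_i&=\kappa_{8-i,4+i}\wedge\bigvee_{(d,d')\in D_i}
 \big(\Diamond_1(q_{0,d}\wedge\Diamond_2\sigma)\wedge
      \Diamond_1(q_{1,d'}\wedge\Diamond_2\sigma)\big)\qquad(i=0,1,2),\\
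\eta_0&=\kappa_{3,1}\wedge\tau\wedge\Diamond_2\xi_0\wedge\Diamond_2\xi_1,\\
\eta_1&=\kappa_{2,2}\wedge\tau\wedge\Diamond_2\xi_2,\\
\chi&=\bigwedge_{j,d}\big(q_{j,d}\Rightarrow\Diamond_1(\eta_j\wedge[d])\big),\\
\fglob&=\chi\wedge(\sigma\Rightarrow\Diamond_1\lambda)\wedge
 (\theta\vee\Diamond_1\theta\vee\Diamond_2\Diamond_1\theta),\\
\floc&=\tau\wedge\theta\wedge\Diamond_2(\sigma\wedge\Diamond_1\lambda)\wedge
 \square_2\chi.
\end{align*}

\begin{lemma}\label{l:sound}
If $\fglob$ is globally satisfied in a finite structure over $\Phi^-$, or $\floc$
is locally satisfied in a finite structure over $\Phi$, then $\DD$ tiles $\NN^2$.
\end{lemma}
\begin{proof}
The formula $\sigma$ holds exactly at the tall worlds. By (B6) and antisymmetry,
\begin{equation}\label{e:inj}
\text{two worlds that satisfy $\tau$ and have a common $S$-successor are equal.}
\end{equation}
We first show that in both cases:
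\begin{enumerate}
\item[(i)] every world satisfying $\lambda$ has a tall $R$-predecessor;
\item[(ii)] every world satisfying $\Diamond_2\sigma$ satisfies $\chi$;
\item[(iii)] some world satisfies $\eta_0$.
\end{enumerate}

In the global case (ii) is trivial. Some world satisfies $\theta$, so $\chi$
gives (iii). For (i), choose a tall $S$-successor of each $\lambda$-world.
By~\eqref{e:inj} this choice is injective, so there are at most as many
$\lambda$-worlds as tall worlds. Next choose, for each tall world, an
$R$-successor satisfying $\lambda$. By (B2) this choice is injective. Since the
structure is finite, it reaches every $\lambda$-world.

In the local case let $\floc$ hold at $r$. By (B7) there is exactly one tall
world $s$. We have $rSs$, and $s$ has an $R$-successor satisfying $\lambda$.
Every $\lambda$-world has $s$ as an $S$-successor, so by~\eqref{e:inj} there is
only one $\lambda$-world. This gives (i). If $w$ satisfies $\Diamond_2\sigma$,
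then $wSs$, so $rSw$ by (B6), and $w$ satisfies $\chi$. This gives (ii). Finally,
(iii) follows from $\theta\wedge\square_2\chi$.

Let $X_i$ and $Y_j$ be the sets of all worlds satisfying $\xi_i$ and $\eta_j$,
respectively. By (i), the worlds of $X_i$ satisfy $A_i$ and those of $Y_j$
satisfy $B_j$. By (ii) and (B1), for each $x\in X_i$ we can choose
$(d,d')\in D_i$ and $R$-successors $f_{i0}(x)\in Y_0$ and $f_{i1}(x)\in Y_1$ that
satisfy $[d]$ and $[d']$, respectively. Every world of $Y_j$ has an
$R$-successor, so by (B3) the six maps $f_{ij}\colon X_i\to Y_j$ are injective.
By~\eqref{e:inj}, choosing $S$-successors gives injections $Y_0\to X_0$,
$Y_0\to X_1$ and $Y_1\to X_2$. Therefore
\[
|Y_0|\leq|X_0|\leq|Y_1|\leq|X_2|\leq|Y_0|\leq|X_1|\leq|Y_0|.
\]
The five sets have the same finite size, which is nonzero by (iii). So all the
$f_{ij}$ are bijections. In particular, every $y\in Y_0\cup Y_1$ satisfies $[d]$
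for exactly one $d$, which we call $t(y)$. The bijections
$b_i=f_{i1}f_{i0}^{-1}\colon Y_0\to Y_1$ satisfy $(t(y),t(b_iy))\in D_i$.

Take any $y_0\in Y_0$ and put $x_0=f_{00}^{-1}(y_0)$. For $l=1,\dots,6$ put
\[
y_l=f_{(l-1)\bmod3,\;l\bmod2}(x_{l-1}),\qquad
x_l=f_{l\bmod3,\;l\bmod2}^{-1}(y_l).
\]
These worlds satisfy the premise of (B4). Hence $x_6=x_0$, and so $y_6=y_0$.
Unfolding the definition of $y_6$, we obtain
\[
b_2^{-1}b_1b_0^{-1}b_2b_1^{-1}b_0=\mathrm{id}.
\]
For the permutations $H=b_0^{-1}b_1$ and $V=b_0^{-1}b_2$ of $Y_0$, this equation
reads $V^{-1}HVH^{-1}=\mathrm{id}$. Thus $H$ and $V$ commute. Since $b_0$
preserves tiles, $(t(y),t(Hy))\in D_H$ and $(t(y),t(Vy))\in D_V$.
Lemma~\ref{l:grid} applies to the graphs of $H$ and $V$.
\end{proof}

\begin{lemma}\label{l:complete}
If $\DD$ tiles a torus, then some finite structure over $\Phi$ satisfies $\fglob$
globally and $\floc$ locally.
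\end{lemma}
\begin{proof}
Let $t$ tile $\ZZ_k^2$, and put $e_0=(0,0)$, $e_1=(1,0)$, $e_2=(0,1)$. Take
worlds $s$, $r$, $P_i^a$ and $Q_j^a$ for $i\in\{0,1,2\}$, $j\in\{0,1\}$ and
$a\in\ZZ_k^2$. Assign the pair $(8-i,4+i)$ to $P_i^a$ and the pair $(3-j,1+j)$ to
$Q_j^a$. Let $R$ be the transitive closure of the following edges and paths:
\begin{itemize}
\item the edges $sRs$ and $sRr$;
\item from each $P_i^a$, a path of length $2$ to $Q_0^a$ and a path of length $2$
to $Q_1^{a+e_i}$; we call their middle worlds \emph{connectors};
\item from each world with an assigned pair $(h,g)$, two \emph{private paths}:
one of length $h$ to a fresh dead end, and one of length $g$ to $r$.
\end{itemize}
All inner worlds of these paths are fresh. We call the inner worlds and the fresh
dead ends \emph{auxiliary}. The relation $S$ consists of the following edges:
\begin{itemize}
\item $rSr$ and $rSs$, and $rSw$ and $wSs$ for every auxiliary $w$;
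\item edges from each $Q_0^a$ to itself, to $P_0^a$ and to $P_1^a$;
\item edges from each $Q_1^a$ to itself and to $P_2^a$.
\end{itemize}
Label $Q_j^a$ by $p_{t(a)}$, and label every connector leading to $Q_j^a$ by
$q_{j,t(a)}$. There are no other labels.

\emph{The frame satisfies $\Phi$.}
Conditions (B1) and (B5) are clear. An $S$-path of length $2$ can start only at
$r$ or at a world $Q_j^a$. Each of these has an $S$-edge to every world of its
connected $S$-component, so (B6) holds.

The only $R$-predecessor of $s$ is $s$, and on the remaining worlds $R$ is a
strict partial order. For $w\neq s$, let $h(w)$ be the greatest length of an
$R$-path from $w$. Let $g(w)$ be the greatest length of an $R$-path from $w$ to
$r$, or $0$ if there is none. The values are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
world $w$ & $h(w)$ & $g(w)$\\
\hline
$P_i^a$ & $8-i$ & $4+i$\\
connector leading to $Q_j^a$ & $4-j$ & $2+j$\\
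$Q_j^a$ & $3-j$ & $1+j$\\
inner world of a private path from $P_i^a$ to $r$ & $\leq5$ & $\leq5$\\
inner world of a private path from $Q_1^a$ to $r$ & $1$ & $1$\\
auxiliary world on a private path to a fresh dead end & $\leq7$ & $0$\\
$r$ & $0$ & $0$\\
\hline
\end{tabular}
\end{center}
Thus $s$ is the only tall world, which gives (B2) and (B7). Its $R$-successors
are $s$ and $r$. By transitivity, for $h,g\geq1$ the condition $C_{h,g}(w)$ holds
iff either $w=s$, or $h(w)\geq h$ and $g(w)\geq g$. In particular, $A_i$ holds
exactly at $s$ and at the worlds $P_i^a$. Two distinct worlds satisfying the same
$A_i$ have only $r$ as a common $R$-successor, and $r$ has no $R$-successor. This
gives (B3).

Suppose that the premise of (B4) holds. If one of $x_{l-1},x_l$ is $s$, then
$y_l=s$, because $r$ satisfies neither $B_0$ nor $B_1$. Then both $x_{l-1}$ and
$x_l$ are $s$. So either all the $x_l$ equal $s$, and we are done, or each $x_l$
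has the form $P_{l\bmod3}^{a_l}$. In the latter case $x_{l-1}\neq x_l$. A common
$R$-successor of these two worlds is $r$, a world $Q_j^a$, or a world on a
private path of some $Q_j^a$. Among these, $B_j$ holds only at the worlds
$Q_j^a$. Hence $a_l=a_{l-1}$ for even $l$, and
$a_l+e_{l\bmod3}=a_{l-1}+e_{(l-1)\bmod3}$ for odd $l$. The sequence
$a_0,\dots,a_6$ is therefore
\[
a_0,\quad a_0-e_1,\quad a_0-e_1,\quad a_0-e_1+e_2,\quad a_0-e_1+e_2,\quad
a_0,\quad a_0,
\]
and $x_6=x_0$.

\emph{The modal formulas hold.}
The formula $\sigma$ holds exactly at $s$, and $\lambda$ holds exactly at $r$.
All connectors satisfy $\Diamond_2\sigma$, and $(t(a),t(a+e_i))\in D_i$. So
$P_i^a$ satisfies $\xi_i$. It follows that $Q_j^a$ satisfies $\eta_j$, and that
$\chi$ holds everywhere. The world $r$ satisfies $\theta$ and $\floc$. The worlds
$s$, $P_i^a$ and $Q_j^a$ satisfy $\Diamond_1\theta$, and the auxiliary worlds
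satisfy $\Diamond_2\Diamond_1\theta$. Hence $\fglob$ holds everywhere.
\end{proof}

By Lemmas~\ref{l:gk}, \ref{l:sound} and~\ref{l:complete}, the problems
$\Phi$-FINSAT, $\Phi$-GFINSAT and $\Phi^-$-GFINSAT are undecidable. This proves
(b).\qed

\begin{corollary}
There are two classes of transitive unimodal frames, defined by Horn clauses with
equality and closed under disjoint unions, such that finite global satisfiability
is in NP over each class and undecidable over their fusion. Here the fusion
consists of the frames $(W,R,S)$ with $(W,R)$ in the first class and $(W,S)$ in
the second.
\end{corollary}
\begin{proof}
Take the classes defined by (B1)--(B4) and by (B5)--(B6). Their fusion is defined
by $\Phi^-$. In every clause the premise connects all the variables, so both
classes are closed under disjoint unions. Both relations are transitive and
antisymmetric; for $R$, antisymmetry follows from (B1) and (B2). Hence a finite
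frame in either class has a world with no successor other than itself. Restricting
to that world shows that every formula globally satisfied in a finite structure
is globally satisfied in a one-world structure of the same class.
\end{proof}

\subsection{Proof of (c): decidability with transitive relations}

We reduce the problem to matching the numbers of worlds of each type, in the
spirit of Nelson and Oppen~\cite{NO79}. We then select witnesses in a transitive
frame, a method familiar from~\cite{F85,MO13}. The selection is arranged so that
Ramsey's theorem turns it into a finite description that retains these numbers.

Let $\Phi=\Phi_1\wedge\dots\wedge\Phi_m\in SUFO^=(0;m)$. We may assume that
$\Phi_i$ contains the transitivity axiom for $R_i$. Fix a modal formula $\varphi$
with $K$ subformulas. A \emph{type} is a set of subformulas of $\varphi$ that
respects $\neg$ and $\wedge$. An \emph{$i$-quasimodel} is a triple $(W,R,\tp)$,
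where $(W,R)$ is an at most countable frame satisfying $\Phi_i$ and $\tp$ assigns
types to worlds so that, for every subformula $\Diamond_i\psi$,
\[
\Diamond_i\psi\in\tp(w)\quad\text{iff}\quad
\psi\in\tp(v)\text{ for some $v$ with }wRv.
\]
We call such a $v$ a \emph{witness}. The \emph{profile} of a quasimodel maps each
type to the number of its realisations, an element of $\NN\cup\{\omega\}$. For
the local problems, call a profile \emph{good} if some realised type contains
$\varphi$. For the global problems, call it good if all realised types do.

\begin{lemma}\label{l:profile}
The formula $\varphi$ is satisfied, locally or globally as appropriate, in a
(finite) structure over $\Phi$ iff there are (finite) $i$-quasimodels, for
$i=1,\dots,m$, with the same good profile.
\end{lemma}
\begin{proof}
By the L\"owenheim--Skolem theorem, a structure satisfying $\varphi$ may be taken
at most countable. Its $m$ reducts, with the actual types of the worlds, are the
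required quasimodels. Conversely, identify the universes of the quasimodels along
type-preserving bijections. The resulting frame satisfies $\Phi$, since $\Phi$ is
separated. Label each world by the variables in its type. By induction, a
subformula holds at a world iff it belongs to the type of that world.
\end{proof}

Fix an $i$-quasimodel $(W,R,\tp)$. Call $U\subseteq W$ \emph{closed} if for every
$w\in U$, every $\Diamond_i\psi\in\tp(w)$ has a witness in $U$. Unions of closed
sets are closed. Since $\Phi_i$ is universal, a nonempty closed set induces an
$i$-quasimodel. Put $\Delta(w)=\{\psi:\Diamond_i\psi\in\tp(w)\}$. By
transitivity, $wRv$ implies $\Delta(v)\subseteq\Delta(w)$. Let
$E=\{0,\dots,K\}$.

\begin{lemma}\label{l:select}
Let $a\in W$ and $|\Delta(a)|\leq d$. There is a map
$f\colon(E\times\NN)^d\to W$ such that, for every infinite $I\subseteq\NN$, the
set $f((E\times I)^d)$ is closed and contains $a$.
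\end{lemma}
\begin{proof}
We use induction on $d$. For $d=0$, map the empty tuple to $a$.

Let $d>0$ and $\Delta(a)=\{\psi_1,\dots,\psi_l\}$. Call a world $c$ \emph{full}
if $\Delta(c)=\Delta(a)$. We define worlds $c_{e,k}$ for $e\in E$ and $k\in\NN$.
For $e\notin\{1,\dots,l\}$ put $c_{e,k}=a$. Process the other pairs $(e,k)$ in
order of increasing $k$, and for equal $k$ in order of increasing $e$. Throughout,
keep a full \emph{current} world, initially $a$. Let $c_{e,k}$ be a witness for
$\Diamond_i\psi_e$ at the current world. If $c_{e,k}$ is full, it becomes the
current world. By transitivity,
\begin{equation}\label{e:full}
\text{if $c_{e,k}$ is full, $k'>k$ and $1\leq e'\leq l$, then $c_{e,k}Rc_{e',k'}$.}
\end{equation}

If $c_{e,k}$ is not full, then $|\Delta(c_{e,k})|\leq d-1$, and the induction
hypothesis gives a map $f_{e,k}\colon(E\times\NN)^{d-1}\to W$ for it. If
$c_{e,k}$ is full, let $f_{e,k}$ be constant with value $c_{e,k}$. Put
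$f((e,k),\bar u)=f_{e,k}(\bar u)$.

Let $I$ be infinite. The set $f((E\times I)^d)$ contains every $c_{e,k}$ with
$k\in I$, and in particular it contains $a=c_{0,k}$. It is a union of closed sets
and of singletons $\{c_{e,k}\}$ with $c_{e,k}$ full. By~\eqref{e:full}, these
full worlds have all their witnesses in the set, because $I$ is unbounded.
\end{proof}

For each $a\in W$, fix a map $f_a$ given by Lemma~\ref{l:select} with $d=K$. Let
$P$ be a finite set of sequences $p\colon\NN\to W$. Put $J=P\times E^K$ and
$L=K+1$, and define $F\colon J\times\NN^L\to W$ by
\[
F\big((p,e_1,\dots,e_K),(k_0,\dots,k_K)\big)
 =f_{p(k_0)}\big((e_1,k_1),\dots,(e_K,k_K)\big).
\]
For every infinite $I\subseteq\NN$, the set $W_I=F(J\times I^L)$ is closed and
contains $p(k)$ for all $p\in P$ and $k\in I$. We use this construction twice,
with different sets $P$.

\paragraph{The unrestricted problems.}
Let $P$ contain a constant sequence for each world whose type is realised
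finitely often. For each type realised infinitely often, let it also contain one
injective sequence of worlds of that type. Then $P$ is finite, and every $W_I$
has the same profile as $W$.

For a set $\{k_1<\dots<k_{2L}\}\subseteq\NN$ and a tuple
$\alpha\in\{1,\dots,2L\}^L$, write $k_\alpha$ for
$(k_{\alpha_1},\dots,k_{\alpha_L})$. Colour the set by recording, for all
$j,j'\in J$ and all $\alpha,\alpha'$, the types of $F(j,k_\alpha)$ and
$F(j',k_{\alpha'})$, whether these worlds are equal, and whether there is an
$R$-edge from the first to the second. There are finitely many colours, so by
Ramsey's theorem there is an infinite homogeneous set $I$.

The entries of any two tuples $\bar k,\bar k'\in I^L$ form an initial segment of
a $2L$-element subset of $I$. Hence the recorded facts about $F(j,\bar k)$ and
$F(j',\bar k')$ depend only on $j$, $j'$ and the order type of
$(\bar k,\bar k')$. Identify $(I,<)$ with $(\NN,<)$. The quasimodel on $W_I$ is
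then isomorphic to a quotient $(J\times\NN^L)/{\approx}$ in which $\approx$, $R$
and the types are defined, for each choice of indices from $J$, by
quantifier-free formulas over $(\NN,<)$. Call a nonempty finite set $J$ together
with such formulas a \emph{presentation}. We have shown that every profile of an
$i$-quasimodel is the profile of an $i$-quasimodel with a presentation.

The first-order theory of $(\NN,<)$ is decidable. Given a presentation, we can
therefore decide whether $\approx$ is a congruence and whether the quotient is an
$i$-quasimodel. We can also compute its profile. A type is realised finitely
often iff there is a bound $b$ such that every element of that type is
$\approx$-equivalent to one whose numerical entries are below $b$. This is a
first-order statement about $(\NN,<)$. If it holds, we find the exact number by
testing $0,1,2,\dots$ in turn.

By Lemma~\ref{l:profile}, a search through $m$-tuples of presentations shows that
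$\Phi$-SAT and $\Phi$-GSAT are recursively enumerable. Their complements are
recursively enumerable too, by the standard translation into first-order logic
and the completeness theorem. So both problems are decidable.

\paragraph{The finite problems without equality.}
Let $W$ be finite, and let $P$ contain one constant sequence for each realised
type. This time colour $\{k_1<\dots<k_{2L}\}$ by the worlds $F(j,k_\alpha)$
themselves. On an infinite homogeneous set $I$, the world $F(j,\bar k)$ depends
only on $j$ and the order type of $\bar k$. So $W_I$ is an $i$-quasimodel that
realises the same types as $W$ and has at most $2^K(K+1)^KL^L$ worlds. We can
therefore compute, for each $i$, which sets of types are the sets of realised
types of finite $i$-quasimodels.

Now assume that $\Phi$ is equality-free. Given a world $w$ of an $i$-quasimodel,
add a new world $w'$ of the same type. Let $\pi$ send $w'$ to $w$ and fix all
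other worlds, and relate $x$ to $y$ iff $\pi(x)R\pi(y)$. The map $\pi$ is onto
and preserves and reflects edges, so the result is again an $i$-quasimodel. By
repeating this step, finite quasimodels that realise the same set of types can be
given the same profile. By Lemma~\ref{l:profile}, it remains to check whether
some set of types occurs for every $i$ and gives a good profile. This decides
both finite problems and completes the proof of Theorem~\ref{t:main}.\qed

\section{Discussion and conclusions}

Once equality is allowed, forbidding clauses that mix relations does not restore
decidability of Horn multimodal logics. The relations still share their set of
worlds, and each can constrain how many worlds satisfy a formula. If one relation
may be non-transitive, a bound of one world is enough to make all four problems
undecidable. If all relations are transitive, comparing cardinalities can still
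make the two finite problems undecidable. Theorem~\ref{t:main}(c) shows that this
second example needs both finiteness and equality, even if non-Horn universal
sentences are permitted.

Our decision procedure for the unrestricted problems gives no complexity bound.
For one transitive relation, local satisfiability is in \textsc{NExpTime} and
global satisfiability is in NP~\cite{MO13}. We leave open how hard these problems
can be for separated sentences with equality and several transitive relations.

\end{document}
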